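# Bound Consistency on Global Cardinality with Batch Sizes Has No Polynomial Symmetric Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

All-Different, GCC and NValue have small decompositions that achieve bound consistency, and all of these decompositions treat the variables symmetrically. We show that this approach fails for a close relative of GCC, in which the number of occurrences of each value must be a multiple of a given batch size. Range consistency on this constraint can be enforced in polynomial time. However, for infinitely many $n$ there is such a constraint on $n$ variables for which every symmetric pseudo-Boolean decomposition achieving bound consistency has size $n^{\Omega((\log n)^{1/3})}$. With any smaller symmetric decomposition, backtracking search on the original variables can need $2^{\Omega(\sqrt n)}$ nodes on an instance that the propagator refutes at the root.

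## 1 Introduction

Many global constraints restrict how often values are used. All-Different allows each value at most once, GCC keeps each count within an interval, and NValue fixes the number of non-zero counts. Bessiere *et al.* [2009a] showed that bound and range consistency on All-Different and GCC need no special algorithm: it is enough to count the variables in each interval of values with simple sums. They expected many other counting constraints to decompose in the same way, and asked which propagators cannot be simulated by a decomposition.

Later work supported a simple picture. Domain consistency on All-Different has no polynomial decomposition into clauses, because domains with holes encode bipartite matching [Bessiere *et al.*, 2009b]. Bound consistency, which ignores such holes, was decomposed for NValue and for two overlapping All-Different constraints [Bessiere *et al.*, 2010a; 2010b].

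In this paper, we show that the method has a limit even when every domain is an interval. We consider the constraint that each value is used in full batches. It has a polynomial range consistency propagator. We prove that no *symmetric* pseudo-Boolean decomposition of polynomial size can even detect that the constraint has no bound support. Symmetric means that renaming the constrained variables maps the decomposition to itself. The decompositions of All-Different, GCC and NValue cited above all have this property.

The result is of interest for three reasons. First, the constraint is simple. It differs from GCC only in that the allowed counts form an arithmetic progression. Second, the class of decompositions is broad. It allows arbitrary introduced variables, sums of any length and coefficients of any magnitude. Third, the loss of pruning is severe. Propagation can miss the failure even after $\sqrt n/2$ variables have been assigned. We do not prove a lower bound for decompositions without symmetry.

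The proof has three steps. Section 4 shows that a symmetric decomposition can do little more than reason about interval counts. Section 5 builds a formula that is hard for local reasoning and has a special layout on a line. Section 6 encodes this formula with interval domains and batch sizes. Section 7 combines the steps using a lifting theorem of Garg *et al.* [2020].

## 2 Formal Background

We have variables $X_1,\ldots,X_n$ with values in $[1,d]$. The *range* of $X_i$ is the interval $[\min(X_i),\max(X_i)]$. A *bound support* of a constraint is a solution in which each variable lies in its range. The constraint is *range consistent* (RC) if every value in every domain belongs to a bound support. It is *bound consistent* (BC) if this holds for the two extreme values of each domain. Enforcing either property fails exactly when there is no bound support.

The *prefix counts* of an assignment are $P_v=|\{i: X_i\le v\}|$ for $0\le v\le d$. We write $S(l,u)$ for the number of ranges contained in $[l+1,u]$, so $S(l,u)=0$ if $l\ge u$.

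**Lemma 1.** *Integers $0=P_0,P_1,\ldots,P_d=n$ are the prefix counts of an assignment within the ranges iff*
$$P_u-P_l\ \ge\ S(l,u)\qquad\text{for all } 0\le l<u\le d. \tag{1}$$

**Proof:** Necessity is clear. For sufficiency, make $P_v-P_{v-1}\ge0$ copies of each value $v$ and apply Hall's theorem. The union of any set of ranges splits into maximal intervals, each range lies in one of them, and (1) gives each interval enough copies. □

**Decompositions.** A *decomposition* $\Phi$ is a set of linear inequalities over 0/1 variables. These include variables $[X_i=v]$, constrained by $\sum_v[X_i=v]=1$. We require only that every solution of the global constraint extends to a solution of $\Phi$. The *size* of $\Phi$ is the total number of occurrences of variables, whatever their coefficients. *Propagation* sets $[X_i=v]$ to 0 for $v\notin dom(X_i)$ and then enforces domain consistency on each inequality until a fixpoint is reached.

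We call $\Phi$ *symmetric* if, for every permutation $\pi$ of $[1,n]$, some permutation of the 0/1 variables sends each $[X_i=v]$ to $[X_{\pi(i)}=v]$ and maps $\Phi$ onto itself.

Clauses are linear inequalities. Hence integer variables with polynomial domains, and constraints of fixed arity on them, fit this model at polynomial cost. So does BC on a sum $N=\sum_i A_i$ of 0/1 variables, by posting for each $j$
$$\sum_i A_i\ge j\,[N\ge j],\qquad \sum_i(1-A_i)\ge (n-j+1)(1-[N\ge j]).$$

**Local consistency.** A *consistent family of order $r$* for a set of constraints is a non-empty set of partial assignments, each on at most $r$ variables, such that:

- no member violates a constraint;
- every restriction of a member is a member;
- every member on fewer than $r$ variables extends, within the family, to any further variable.

If such a family exists, enforcing strong $r$-consistency does not fail [Kolaitis and Vardi, 2000]. If the constraints are clauses of length at most 3 and $r>3$, every resolution refutation has width at least $r-1$ [Atserias and Dalmau, 2008].

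**Lifting.** Let $\mathcal X$ and $\mathcal Y$ be finite sets. A *triangle* is a set $\{(x,y): \alpha(x)>\beta(y)\}$, where $\alpha$ and $\beta$ are arbitrary real functions. A *triangle-dag* is a rooted acyclic graph of out-degree at most 2 whose nodes are triangles. The root is $\mathcal X\times\mathcal Y$, and each inner node is contained in the union of its children. It *solves* a search problem if each leaf is labelled with an answer that is valid for all pairs in that leaf.

Let $F$ be an unsatisfiable CNF formula on $M$ Boolean variables, which we call *bits*. In its *lifted search problem*, $x$ gives each bit $p$ a table $x_p\in\{0,1\}^m$, and $y$ gives it a pointer $y_p\in[0,m-1]$. The task is to find a clause falsified by the assignment $x[y]$ that sets each $p$ to $x_p[y_p]$. We use the following result.

**Lifting Theorem** [Garg *et al.*, 2020]. *Let $m=M^\delta$ for a sufficiently large constant $\delta$. If $F$ needs resolution width $\omega$, then every triangle-dag solving its lifted search problem has $M^{\Omega(\omega)}$ nodes.*

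Triangle-dags are built with the following observation. Suppose a circuit of binary non-decreasing real gates is evaluated twice, on inputs depending on $x$ and on inputs depending on $y$. If a gate is larger in the first evaluation, so is one of its arguments. The gates thus form a triangle-dag leading from the output to an input that is larger in the first evaluation. We call this *descending* the circuit.

## 3 Batch constraint

The constraint $\text{Batch}([X_1,\ldots,X_n],[b_1,\ldots,b_d])$ holds iff the number of occurrences of each value $v$ is a multiple of the positive integer $b_v$. That is,
$$P_v\equiv P_{v-1}\pmod{b_v}\qquad\text{for } 1\le v\le d. \tag{2}$$
For instance, $X_i$ may be the day on which order $i$ is shipped, where vehicles on day $v$ hold $b_v$ orders and must leave full. Batch is the extended global cardinality constraint, eGCC, with the domain of each cardinality variable fixed to the multiples of $b_v$.

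**Example 1.** *Take batch sizes $[1,3,3,1]$ and the following domains:*
$$\begin{array}{c|cccc} &1&2&3&4\\ \hline X_1&*&*&&\\ X_2&&*&*&\\ X_3&&&*&*\end{array}$$
*By (2), $P_1$, $P_2$ and $P_3$ have the same residue modulo 3. By (1), $P_1\in[0,1]$, $P_2\in[1,2]$ and $P_3\in[2,3]$. These three windows exclude the residues 2, 0 and 1 in turn. Hence there is no bound support.*

Batch sizes can thus carry a residue along the values, and the ranges can inspect it. We exploit this in Section 6. First we check that Batch is tractable. The argument is the dynamic program of Baptiste [2006] for unit jobs, adapted to our setting.

**Proposition 1.** *RC on Batch can be enforced in time polynomial in $n$ and $d$.*

**Proof:** It suffices to decide whether a bound support exists, since we can repeat the test with each variable fixed to each value.

A *mark* $(j,v,c)$, with $j,c\in[1,n]$ and $v\in[1,d]$, says that the $j$th entry of the sorted solution is the $c$th occurrence of $v$. Its *value* is $v$. Add end marks $(0,0,0)$ and $(n+1,d+1,1)$, and put $b_0=1$. Link $(j,v,c)$ to the mark $(j+1,v,c+1)$. If $b_v$ divides $c$, link it also to each mark $(j+1,v',1)$ with $v'>v$. Chains between the end marks correspond to sorted solutions.

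Sort the variables by non-decreasing maximum. For marks $e$ and $f$, consider the variables $X_h$ with $h\le i$ and $val(e)<\min(X_h)\le val(f)$. Let $D(i,e,f)$ say that they can be matched bijectively, within their ranges, to the inner marks of some chain from $e$ to $f$.

Then $D(0,e,f)$ holds iff $e$ links to $f$. If $X_i$ is not among these variables, $D(i,e,f)=D(i-1,e,f)$. Otherwise,
$$D(i,e,f)=\bigvee_{g:\ val(g)\in range(X_i)} D(i-1,e,g)\wedge D(i-1,g,f).$$
The right side implies the left by concatenation. Conversely, fix the chain and give $X_i$ the latest mark $g$ that any matching allows. If some $X_h$ with $\min(X_h)\le val(g)$ had a later mark, we could swap it with $X_i$, because $\max(X_h)\le\max(X_i)$. So these variables come before $g$, and the others necessarily come after it.

The table has polynomial size, and its entry for $i=n$ and the two end marks gives the answer. □

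We can now state our main result.

**Theorem 1.** *There is a constant $\varepsilon>0$ and, for infinitely many $n$, a Batch constraint on $n$ variables and at most $\sqrt n$ values with the following property. For every symmetric decomposition of size at most $n^{\varepsilon(\log n)^{1/3}}$, there are interval domains with no bound support on which propagation does not fail. It still does not fail if any $\lfloor\sqrt n/2\rfloor$ of these domains are replaced by non-empty subsets.*

In particular, such a decomposition does not achieve BC. Moreover, consider backtracking search that splits the domain of some $X_i$ at each node and propagates the decomposition. No branch fails within the first $\lfloor\sqrt n/2\rfloor$ decisions. A refutation therefore has at least $2^{\lfloor\sqrt n/2\rfloor}$ leaves.

## 4 Symmetric decompositions

Suppose propagation fails on some ranges, and we are given a solution of the constraint. The solution must violate an inequality (1) for these ranges. We show that a symmetric decomposition yields a small triangle-dag that finds an inequality which is violated or nearly so.

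We need a fact about permutation groups [Dixon and Mortimer, 1996, Theorem 5.2B]. Let $n>8$ and $1\le t\le n/4$. Every subgroup of the symmetric group of index less than $\binom nt$ contains all even permutations that fix pointwise some set of fewer than $t$ points.

**Lemma 2.** *Let $n\ge4d^2$ be large, and let $\Phi$ be a symmetric decomposition of a Batch constraint, of size $s\le n^{\log n}$. Suppose each $x\in\mathcal X$ specifies $n$ ranges, with counts $S_x$, on which propagation fails. Suppose each $y\in\mathcal Y$ specifies a solution, with prefix counts $P^y$. Then a triangle-dag with $s^{O(1)}$ nodes finds a pair $l<u$, other than $(0,d)$, such that*
$$P^y_u-P^y_l<S_x(l,u)+\sqrt n/2 .$$

**Proof:** *Propagation as a circuit.* Write each inequality as $\sum a_\ell\,\ell\le c$, with positive coefficients on literals $\ell$. It derives $\neg\ell$ once the coefficients of its other derived literals sum to more than $c-a_\ell$. Propagation fails iff a literal and its negation are both derived.

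Unfold these rules for $2s$ rounds. Each round has a gate for each rule and an OR gate for each literal. At the end, add an AND gate for each pair of opposite literals, and take the OR of these as the output. The inputs are the tests $v\notin dom(X_i)$. The circuit has $O(s^3)$ wires. Each gate $f$ compares a non-negative weighted sum $\sigma_f$ of its arguments with a threshold.

We regard gates as functions of the $n$-tuple of ranges, and a solution as a tuple of singleton ranges. A *deal* of $x$, or of $y$, is any bijection from its $n$ ranges to the variables. By symmetry, the output is 1 on every deal of $x$. It is 0 on every deal of $y$, since each is a solution.

*Anchors.* Call $I\subseteq[1,n]$ an *anchor* of a function if the function is unchanged by permuting the ranges outside $I$. Let $t=\lfloor 2\log(2s)/\log n\rfloor+1$. As $n\le s\le n^{\log n}$, we have
$$t=O(\log n),\qquad n^t=s^{O(1)},\qquad \binom nt\ge n^{t/2}>2s.$$

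Permuting the variables maps each gate to a gate of the same kind and round. So the function $\sigma_f$ has at most $2s$ images, and its stabiliser has index at most $2s$. It is therefore unchanged by even permutations outside some set $I_f$ of fewer than $t$ indices. Since $n-t>d^2$, every tuple has two equal ranges outside $I_f$. Odd permutations thus leave it unchanged too, and $I_f$ is an anchor of $\sigma_f$ and of $f$. We take the empty anchor for the output, and the anchor $\{i\}$ for an input on $X_i$.

*Views.* A *view* $\lambda$ on a set $I$ gives each $i\in I$ a range $\tau_i$ and a value $v_i\in\tau_i$. For a gate $g$, let $E_x[g\mid\lambda]$ be the mean of $g$ over the deals of $x$ that give $\tau_i$ to $X_i$ for all $i\in I$. Define $E_y[g\mid\lambda]$ in the same way from the values $v_i$. If there is no such deal, let the first mean be 0 or the second be 1, respectively. We use the triangles
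$$\Delta(g,\lambda)=\{(x,y): E_x[g\mid\lambda]>E_y[g\mid\lambda]\}.$$

For the output and the empty view, this is $\mathcal X\times\mathcal Y$. For an input on $X_i$ and a view on $\{i\}$, it is empty, because $v_i\in\tau_i$. It remains to pass from $\Delta(f,\lambda)$, with $\lambda$ a view on $I_f$, either to an answer or to a triangle of the same form for an argument of $f$.

*Choosing an argument.* Let $(x,y)\in\Delta(f,\lambda)$. Since $I_f$ is an anchor, $\sigma_f$ is constant on the deals of $x$ that agree with $\lambda$, and likewise on those of $y$. The first constant is the larger. By linearity, these constants are weighted sums of the means of the arguments. Descending this sum leads to $\Delta(g,\lambda)$ for some argument $g$.

*Extending the view.* We now add the indices of $I_g$ to the view, one at a time. Let $\lambda$ be a view on $I$, and let $i\in I_g\setminus I$ be the next index. Remove the ranges $\tau_j$ from $x$ and the values $v_j$ from $y$, for $j\in I$. Let $S'_x(l,u)$ and $S'_y(l,u)$ count what remains inside $[l+1,u]$.

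Let $A(\tau)$ be the mean of $g$ for $x$ when $X_i$ is also given the range $\tau$, or 0 if no copy of $\tau$ remains. Let $V(v)$ be the mean for $y$ when $X_i$ is also given the value $v$, or 1 if no copy of $v$ remains. Membership in $\Delta(g,\lambda)$ implies
$$\sum_{\text{remaining }\tau}A(\tau)\ >\ \sum_{\text{remaining }v}V(v), \tag{3}$$
where both sums count multiplicities.

All $A(\tau)$ and $V(v)$ are multiples of $1/Q$. Here $Q\le n^t$ is the number of ways to deal distinct items, from the $n-|I|-1$ that are left, to $I_g\setminus(I\cup\{i\})$.

For a function $U$ on values and non-negative counts $S$, define
$$\Lambda(U,S)=\frac1Q\sum_{j=1}^{Q}\ \max_{\mathcal J}\sum_{[l+1,u]\in\mathcal J}S(l,u).$$
The maximum is over families $\mathcal J$ of disjoint intervals inside the level set $\{v:U(v)\ge j/Q\}$. A left to right dynamic program computes each maximum. So $\Lambda$ has a circuit of $O(Qd^3)$ binary non-decreasing gates.

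Put $U(v)=\max_{\tau\ni v}A(\tau)$. A range with $A(\tau)\ge j/Q$ lies inside a maximal interval of the $j$th level set of $U$. Hence $\Lambda(U,S'_x)$ is at least the left side of (3). On the other hand, $\Lambda(V,S'_y)$ equals the right side, because $S'_y$ counts single values. Descending the circuit for $\Lambda$ gives one of two outcomes.

- $S'_x(l,u)>S'_y(l,u)$. Then $(l,u)\ne(0,d)$. At most $2t$ values were removed, so $S_x(l,u)>P^y_u-P^y_l-2t$. As $2t\le\sqrt n/2$, this is an answer.
- $U(v)>V(v)$. Descending the maximum gives a range $\tau\ni v$ with $A(\tau)>V(v)$. This is the triangle of $g$ for the view extended by $(\tau,v)$.

Once the view covers $I_g$, we restrict it to $I_g$. This changes neither mean, since $I_g$ is an anchor.

Each wire uses at most $t+1$ index sets, each with at most $d^{6t}$ views. Each extension step uses $O(n^td^3)$ nodes. The total is $s^3n^{O(t)}=s^{O(1)}$. □

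## 5 A tournament formula

We now build a formula $F_k$, for $k\ge2$. It claims that every player of a knock-out tournament with $k$ rounds loses a match. This is a version of the familiar contradiction that forbids every branch of a complete binary tree. What matters here is its layout on a line. Apart from a few overlapping local clauses at each point, it uses only clauses that inequalities (1) can express.

**Layout.** Take a complete binary tree of height $k$, with leaves at height 0. Each node $\nu$ has *blocks* $L_\nu^1,\ldots,L_\nu^k$ and $R_\nu^1,\ldots,R_\nu^k$. If $\nu$ has children $\nu_0$ and $\nu_1$, it occupies the segment
$$seg(\nu)=L_\nu^k\cdots L_\nu^1\ \ seg(\nu_0)\ \ seg(\nu_1)\ \ R_\nu^1\cdots R_\nu^k .$$
For a leaf, the two inner segments are omitted, and we call $R^1_\nu$ its *home*.

*Outwards* means leftwards in an $L$ block and rightwards in an $R$ block. A block $B$ consists of the following bits, listed outwards:
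$$in(B,1),\ out(B,1),\ \ldots,\ in(B,2k),\ out(B,2k).$$
The two bits with index $i$ form *lane* $i$. For $1\le c\le k$, lanes $c$ and $k+c$ have *colour* $c$.

**Arcs.** We draw the following arcs, each from its *tail* to its *head*:

- $out(R_\nu^r,i)\to in(L_\nu^r,i)$ for all $r$ and $i$;
- $out(L_\nu^r,i)\to in(R_\nu^{r+1},i)$ for $r<k$ and all $i$;
- $out(L_{\nu_1}^k,k+c)\to in(R_\nu^1,c)$ and $out(L_{\nu_0}^k,k+c)\to in(R_\nu^1,k+c)$ for each inner node $\nu$ and colour $c$.

No two arcs share an end. A tail is *active* if its bit is true, and a head is active if its bit is false.

Write $p_A<q_A$ for the positions of the left and right ends of an arc $A$. The left end of $A$ *conflicts* with the right end of $B$ if
$$p_B\le p_A<q_B\le q_A. \tag{4}$$
For each such pair, $F_k$ has a *conflict clause* saying that the two ends are not both active. If $A=B$, this clause says that the tail implies the head. Otherwise the arcs cross, and the clause joins their two inner ends.

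**Local clauses.** The other clauses of $F_k$ are as follows, for each node $\nu$ of height $h$.

- *Relays.* In each block $B$ of $\nu$ that is not a home, $in(B,i)$ implies $out(B,i)$, with two exceptions. The bit $in(R_\nu^r,r)$ implies $out(R_\nu^r,k+r)$ instead. If $h<k$, the bit $in(L_\nu^k,k+h+1)$ implies nothing.
- *Duels.* If $h\ge1$, we post $\neg out(R_{\nu_0}^k,k+h)\vee\neg in(L_{\nu_1}^k,k+h)$.
- *Sources.* If $h=0$, write $g_c=in(R_\nu^1,k+c)$. We post the unit clause $g_1$, and $\neg g_c\vee out(R_\nu^1,k+c)\vee g_{c+1}$ for each $c$, omitting $g_{k+1}$.

The formula has $O(k^22^k)$ bits. We need two further facts about its layout.

(F1) Each bit lies in the span of at most three local clauses, where the *span* runs from the first bit of a clause to its last. Indeed, outside homes there is at most one ordinary relay, one exceptional relay and one duel, since a duel joins adjacent blocks. In a home there are at most two source clauses.

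(F2) Each bit lies under at most $\kappa=4k^2(k+1)$ arcs, ends included. Indeed, at most $4k^2$ arcs have their head in a block of $\nu$, and they lie within $seg(\nu)$. A bit belongs to at most $k+1$ segments.

**Lemma 3.** *$F_k$ is unsatisfiable, and has a consistent family of order $\lfloor k/2\rfloor$.*

**Proof:** Suppose there is a model. Say that colour $c$ *leaves* $\nu$ if $out(R_\nu^k,k+c)$ is true, in which case so is $in(L_\nu^k,k+c)$. We show that some colour greater than $h$ leaves each node of height $h$.

At a leaf, the source clauses make some $out(R_\nu^1,k+c)$ true, and arcs and relays carry this along its lane. At an inner node, a colour at least $h$ leaves each child. By the duel, one of these colours, $c$, exceeds $h$. It is relayed into lane $c$ or $k+c$ of $R_\nu^1$. From the exit of $R_\nu^c$ onwards it is in lane $k+c$, so it leaves $\nu$. At the root this gives a colour greater than $k$, a contradiction.

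We next determine which arcs cross. By the layout, arcs whose ends lie in four different blocks do not cross. Arcs entering the same block are nested, as are arcs leaving the same block. Finally, suppose one arc enters a block and another leaves it. Their other ends are on the same side of the block, and that of the leaving arc is further away. So they cross only if the head of the entering arc is further outwards than the tail of the leaving arc. The conflict clause then forbids their two tails from both being true.

A *tournament* selects one child of each inner node. Following the selections down from $\nu$ leads to a leaf, the *winner* of $\nu$. The winner of the root is the *champion*. Every other leaf *loses* at its lowest ancestor that it does not win.

A tournament defines an assignment as follows. For each leaf $\nu$ that loses at height $c$, make $g_1,\ldots,g_c$ true in its home. Also make true its *trail*, which consists of $out(R_\nu^1,k+c)$ and all bits that this implies through arcs and relays. The trail has colour $c$, and stops at $in(L^k,k+c)$ in the ancestor of height $c-1$. All other bits are false.

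A trail meets the blocks of a node only if its leaf wins that node. So each block meets at most one trail, which passes through it once and outwards. Hence the clauses of crossing arcs hold. Each duel at height $h$ holds, since only one of the two children's winners loses at height $h$. The other clauses hold by construction, except for the unit clause $g_1$ in the champion's home.

Take the restrictions of these assignments to sets $Z$ of at most $\lfloor k/2\rfloor$ bits that avoid the champion's home. They violate no clause, and are closed under restriction. Let $|Z|<\lfloor k/2\rfloor$ and let $p$ be a further bit.

For each $c$, one leaf $\ell_c$ loses at the champion's ancestor of height $c$. These $k$ leaves are distinct. As $2|Z|+1<k$, we can choose $c$ such that $Z$ has no bit of colour $c$ and $Z\cup\{p\}$ avoids the home of $\ell_c$. Reverse the selection at that ancestor. Now $\ell_c$ is champion, the old champion loses at height $c$, and all other leaves lose where they did before. Only bits of colour $c$ and bits in these two homes change. So the new assignment agrees with the old one on $Z$, and its restriction to $Z\cup\{p\}$ is in the family. □

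## 6 Encoding the formula with ranges

We encode the lifted search problem of $F_k$. The pointers $y$ become residues of prefix counts, and the tables $x$ become ranges. The conflict clauses are expressed by weights that triple with each enclosing arc.

**Example 2.** *Take the crossing arcs $B=(1,3)$ and $A=(2,4)$. Give each active end an allowance of 3. Charge $3^{j+1}$ to a pair of ends whose interval lies under $j$ arcs. The two ends of one arc are charged 9, and the inner ends 2 and 3 are charged 27. Both charges exceed the joint allowance of 6. The outer ends 1 and 4 are charged only 3. The overcharged pairs are exactly the conflicts (4).*

**Lemma 4.** *Let $k,m\ge2$. There is a Batch constraint with $d=O(k^22^km^{10})$ values and $n_0=\Theta(3^\kappa m^{10}d)$ variables, together with ranges for each $x$ and a solution for each $y$, such that:*

*(a) the ranges of $x$ admit no bound support;*

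*(b) each pair $l<u$ other than $(0,d)$ has a clause $C(l,u)$ of $F_k$ that is falsified by $x[y]$ whenever $P^y_u-P^y_l\le S_x(l,u)$.*

**Proof:** *Tests.* We make one *test* for each arc end and one for each local clause. The *condition* of a test is that the end is active, or that the clause is false. Order the tests by the position of their last bit.

A bit is *live* from the first test in which it occurs to the last. Suppose a test has last bit $q$. A bit live there is either $q$ or belongs to a local clause whose span contains $q$. By (F1), at most ten bits are live at any test.

By Bertrand's postulate, there are ten distinct primes between $m$ and $2^{10}m$. Let $w$ be their product. Colouring the intervals of liveness greedily, give each bit $p$ one of these primes, $m_p$, so that bits live at the same test get different primes. A residue $j$ modulo $w$ *encodes* the pointer $(j\bmod m_p)\bmod m$ for $p$.

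*Batch sizes.* Give each test $w$ consecutive *layers*, labelled with the residues modulo $w$. Number all layers $1,\ldots,d-1$ in order, and let $j_v$ be the label of layer $v$. Put
$$H=3^{\kappa+2},\qquad G=2H,\qquad n_0=4wdG.$$
Let $b_1=b_d=G$. If layers $v-1$ and $v$ belong to the same test, let $b_v=Gw$. Otherwise, let $b_v$ be $G$ times the product of $m_p$ over the bits $p$ live at both tests.

Thus (2) says three things. Each $P_v$ is a multiple of $G$. The residue of $P_v/G$ modulo $w$ is constant within each test. Its residue modulo $m_p$ is constant while $p$ is live. In particular, prefix counts satisfying (2) encode a single pointer $y_p$ for each tested bit.

Give layer $v$ a *window* $[c_v,c_v+w-1]$ with $4wv\le c_v<4wv+w$. If $v$ belongs to the test of a right end, choose $c_v\equiv j_v\pmod w$. Otherwise choose $c_v+w-1\equiv j_v\pmod w$.

Given $y$, let $P^y_v/G$ be the integer in the window that is congruent to $y_p$ modulo $m_p$ for each live $p$, and to 0 modulo the other primes. With $P_0^y=0$ and $P^y_d=n_0$, this sequence increases, satisfies (2) and encodes $y$. It gives the solution for $y$.

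*Weights.* For $0<l<u<d$, let $depth(l,u)$ count the arcs whose left end's test starts at or before layer $l$, and whose right end's test finishes at or after layer $u$. Put $W(l,u)=3^{1+depth(l,u)}$. Put $W(l,u)=0$ if $l=0$ or $u=d$. By (F2), $W\le H/3$.

For an arc $A$, let $f_A=3^j$, where $j$ is the number of arcs containing $A$, itself included. Suppose that $l<u$, that $l$ is in the test of the left end of $A$, and that $u$ is in the test of the right end of $B$. We claim that
$$W(l,u)>f_A+f_B\ \text{ if (4) holds},\qquad W(l,u)<f_A+f_B\ \text{ otherwise}. \tag{5}$$
Here $depth(l,u)$ counts the arcs containing $[p_A,q_B]$. If (4) holds, this interval lies inside both arcs, so $W\ge3\max(f_A,f_B)$. If $q_B>q_A$, every arc containing it strictly contains $A$, so $W\le f_A$. Similarly, $W\le f_B$ if $p_A<p_B$. This proves (5).

*Ranges.* Fix $x$. A layer $v$ *fires* if the pointers encoded by $j_v$, looked up in $x$, satisfy the condition of its test. Define $hi_0=0$ and $lo_d=n_0$. For $0<v<d$, define
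$$hi_v=G(c_v+w-1)+\alpha_v,\qquad lo_v=Gc_v-\beta_v .$$
Here $\alpha_v=\beta_v=H$, with the following exceptions when $v$ fires:

- $\alpha_v=f_A$ in the test of the left end of $A$;
- $\beta_v=f_A$ in the test of the right end of $A$;
- $\alpha_v=-1$ in the test of a local clause.

We want ranges whose counts are
$$S_x(l,u)=lo_u-hi_l+W(l,u)\qquad\text{for } l<u.$$
Put $S_x(l,u)=0$ for $l\ge u$. By inclusion and exclusion, it suffices to take the range $[a,b]$ with multiplicity
$$\mu(a,b)=S_x(a-1,b)-S_x(a-1,b-1)-S_x(a,b)+S_x(a,b-1),$$
provided that these integers are non-negative. There are three cases.

- If $b=a$, then $\mu\ge lo_a-hi_{a-1}>0$ by the spacing of the windows.
- If $b=a+1$, then $\mu\ge hi_a-lo_a-2H/3\ge G(w-1)-2H/3>0$.
- If $b>a+1$, the terms $lo$ and $hi$ cancel. Write $3^{depth}$ as a product over arcs of one plus twice an indicator, and expand. This shows that $W$ is a non-negative combination of functions $\phi(l)\psi(u)$, with $\phi$ non-decreasing and $\psi$ non-increasing. Each contributes $(\phi(a)-\phi(a-1))(\psi(b-1)-\psi(b))\ge0$.

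The total number of ranges is $S_x(0,d)=n_0$.

*Slack.* Let $P$ be any prefix counts that satisfy (2), with each $P_v/G$ in its window. Let $y$ be the pointers they encode. Say that layer $v$ is *hit* if it fires and $P_v/G\equiv j_v\pmod w$. The residue is constant within a test and labels exactly one of its layers. So a test has a hit layer iff $x[y]$ satisfies its condition.

The slack in (1) is
$$P_u-P_l-S_x(l,u)=(hi_l-P_l)+(P_u-lo_u)-W(l,u).$$
By the choice of windows, the first two terms behave as follows.

- $hi_l-P_l$ is 0 if $l=0$. It is $-1$ at a hit layer of a local clause, and $f_A$ at a hit layer of the left end of $A$. Otherwise it is at least $H$.
- $P_u-lo_u$ is 0 if $u=d$. It is $f_B$ at a hit layer of the right end of $B$. Otherwise it is at least $H$.

Suppose the slack is at most 0 and $(l,u)\ne(0,d)$. One possibility is that $l$ is a hit layer of a local clause, which is then false. Otherwise both terms are non-negative and one is positive. So $W(l,u)>0$, which gives $0<l<u<d$, and both terms are below $H$. Hence $l$ and $u$ are hit layers of a left end and a right end. By (5) these ends conflict, so their conflict clause is false. In both cases the clause depends only on the tests containing $l$ and $u$. This proves (b).

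For (a), suppose there is a bound support with prefix counts $P$. The inequalities (1) for $(0,v)$ and $(v,d)$ give $lo_v\le P_v\le hi_v$. As $H<G$ and $G$ divides $P_v$, each $P_v/G$ lies in its window. By Lemma 3, $x[y]$ falsifies some clause. If it is local, its test has a hit layer $l$, and the slack of $(l,d)$ is $-1$. If it is a conflict clause, the hit layers of its two ends have negative slack by (5). Either case contradicts (1). □

## 7 The lower bound

**Proof of Theorem 1:** Let $k$ be large. Pad $F_k$ with unused bits so that it has $M=3^\kappa$ bits, and let $m=M^\delta$ as in the Lifting Theorem. By Lemma 3, the formula needs resolution width $\Omega(k)$.

Apply Lemma 4. Then multiply all batch sizes, multiplicities and prefix counts by $n_0$. The resulting constraint has $n=n_0^2\ge4d^2$ variables. We have $M\le n\le M^{O(1)}$, so $k=\Theta((\log n)^{1/3})$. The scaled ranges of $x$ still have no bound support. Indeed, the prefix counts of one, divided by $n_0$, would satisfy the unscaled conditions (1) and (2), contrary to Lemmas 1 and 4(a).

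Let $\Phi$ be a symmetric decomposition of size $s\le n^{\log n}$. Suppose that, for every $x$, propagation fails after some narrowing of at most $\sqrt n/2$ of the scaled ranges. Smaller domains only increase propagation, so we may assume that these domains are narrowed to single values. The counts of the narrowed ranges are at most $n_0S_x+n_0/2$.

Apply Lemma 2 to the narrowed ranges and the scaled solutions. We get a triangle-dag with $s^{O(1)}$ nodes that finds $(l,u)\ne(0,d)$ with
$$n_0(P^y_u-P^y_l)<n_0S_x(l,u)+n_0 .$$
By integrality, $P^y_u-P^y_l\le S_x(l,u)$. Relabel each leaf with the clause $C(l,u)$. By Lemma 4(b), the dag now solves the lifted search problem of $F_k$. The Lifting Theorem gives $s^{O(1)}\ge M^{\Omega(k)}$, and hence $s\ge n^{\Omega((\log n)^{1/3})}$.

For small enough $\varepsilon$, a decomposition of size at most $n^{\varepsilon(\log n)^{1/3}}$ therefore has some $x$ for which no such narrowing causes failure. □

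## 8 Other consequences

Theorem 1 carries over to eGCC. Consider a decomposition of $\text{eGCC}([X_1,\ldots,X_n],[O_1,\ldots,O_d])$ whose symmetries permute the $X_i$ and fix the $O_v$. Suppose it fails whenever no solution has each $X_i$ in its range and each $O_v$ in its actual domain. Adding unit clauses on the $O_v$ turns it into a decomposition of Batch, so the same lower bound holds. The holes in the domains of the $O_v$ are essential: for fixed intervals of counts, the GCC decomposition of Bessiere *et al.* [2009a] is symmetric and polynomial.

One might instead keep the counting variables and enforce a higher level of consistency on them. Call the binary constraints (1) and (2) on $P_0,\ldots,P_d$, with $P_0=0$ and $P_d=n$, the *prefix network*. No fixed level of consistency suffices on it.

**Theorem 2.** *For infinitely many $d$, there is a Batch constraint on $d$ values, with ranges that admit no bound support, whose prefix network has a consistent family of order $\Omega(\log d)$.*

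**Proof:** Use Lemma 4 with $m=2$ and $x_p[j]=j$, so that $x[y]=y$ and $d=O(k^22^k)$. Each $P_v^y$ depends only on the bits live at its test, of which there are at most ten. Consider any set of at most $\lfloor k/20\rfloor$ prefix counts. Each member of the family in Lemma 3 that assigns all their live bits induces values for them. These partial assignments inherit the restriction and extension properties.

They satisfy (2), as they are restrictions of solutions. If one violated (1) at $(l,u)$, the clause $C(l,u)$ would be false. The bits of this clause are live at $l$ or $u$, so the member itself would violate it, which is impossible. □

## 9 Other Related Work

Domain consistency on eGCC is NP-hard [Quimper *et al.*, 2004]. Samer and Szeider [2011] identify tractable cases through the theory of general factors. The dynamic program in Proposition 1 comes from scheduling with gaps [Baptiste, 2006; Chrobak *et al.*, 2014].

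Bessiere *et al.* [2009b] showed that polynomial decompositions into clauses correspond to polynomial monotone circuits. Their lower bound for All-Different uses Razborov's theorem on matching, which Cavalar *et al.* [2025] strengthened to $2^{n^{1/3-o(1)}}$. These bounds are larger than ours and need no symmetry. However, they rely on holes in the domains of the $X_i$, and do not apply to intervals. Our unfolding of propagation into a circuit follows [Bessiere *et al.*, 2009b].

Yannakakis [1991] proved lower bounds for symmetric linear programs by showing that each introduced variable is tied to few indices. The same idea underlies the theory of symmetric circuits [Anderson and Dawar, 2017], where our anchors are called supports. Lemma 2 adds a reduction from such circuits to reasoning about interval counts. The step from resolution width to size is due to Garg *et al.* [2020].

## 10 Conclusions

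We have shown that a simple variant of GCC has a polynomial range consistency propagator, but no symmetric pseudo-Boolean decomposition of polynomial size that achieves bound consistency. Introducing and sharing more variables cannot repair this while the decomposition remains symmetric and polynomial. A dedicated propagator can then save an exponential amount of backtracking, even though every domain is an interval.

Three questions remain. First, can the assumption of symmetry be removed? Our proof uses it only in Lemma 2. Second, what is the true exponent? The cube root arises because $\Theta(k^3)$ arcs can pass over one bit of $F_k$, so a narrower layout would raise it. Third, how much of the lost pruning can nogood learning recover? Our bound on search does not cover solvers that learn or that branch on introduced variables.

## References

[Anderson and Dawar, 2017] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 60, 2017.

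[Atserias and Dalmau, 2008] A. Atserias and V. Dalmau. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences*, 74(3):323–334, 2008.

[Baptiste, 2006] P. Baptiste. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In *SODA*, 2006.

[Bessiere *et al.*, 2009a] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper and T. Walsh. Decompositions of All Different, Global Cardinality and related constraints. In *IJCAI*, 2009. arXiv:0905.3755.

[Bessiere *et al.*, 2009b] C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. In *IJCAI*, 2009. arXiv:0905.3757.

[Bessiere *et al.*, 2010a] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper and T. Walsh. Decomposition of the NValue constraint. In *CP*, 2010. arXiv:1007.0603.

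[Bessiere *et al.*, 2010b] C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper and T. Walsh. Propagating conjunctions of AllDifferent constraints. In *AAAI*, 2010. arXiv:1004.2626.

[Cavalar *et al.*, 2025] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. Preprint, 2025.

[Chrobak *et al.*, 2014] M. Chrobak, M. Golin, T.-W. Lam and D. Nogneng. Scheduling with gaps: new models and algorithms. arXiv:1410.7092, 2014.

[Dixon and Mortimer, 1996] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[Garg *et al.*, 2020] A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16(13):1–30, 2020.

[Kolaitis and Vardi, 2000] P. G. Kolaitis and M. Y. Vardi. A game-theoretic approach to constraint satisfaction. In *AAAI*, 2000.

[Quimper *et al.*, 2004] C.-G. Quimper, A. López-Ortiz, P. van Beek and A. Golynski. Improved algorithms for the global cardinality constraint. In *CP*, 2004.

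[Samer and Szeider, 2011] M. Samer and S. Szeider. Tractable cases of the extended global cardinality constraint. *Constraints*, 16, 2011.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
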